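\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}

\title{Topic Discovery without Novel Words:\\ The Fourth-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topics can be recovered in polynomial time when each of them has a novel word, and they remain identifiable under the far weaker sufficiently scattered condition. A single parameter $q$ connects the two conditions: with $K$ topics, separability is $q=\sqrt{K-1}$, while identifiability holds for every $q>1$. We show that polynomial-time recovery is possible as soon as $q\ge C(K\log W)^{1/4}$, where $W$ is the vocabulary size. The guarantee holds for every such topic matrix and every prior with a nonsingular correlation matrix, from polynomially many two-word documents. More generally, if only $t$ of the topics are unknown, then $q\ge C(t\log W)^{1/4}$ suffices. We prove that the exponent $1/4$ in this last statement is optimal under the randomized Exponential Time Hypothesis. The algorithm rests on a dichotomy: after a suitable change of coordinates, either there are many good data dependent projections, or a random projection is good.
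\end{abstract}

\section{Introduction}

A corpus consists of $M$ independent documents over a vocabulary of $W$ words. The topics are $K$ probability vectors $\beta^1,\dots,\beta^K$, which form the columns of a $W\times K$ topic matrix $\beta$. Each document draws a vector $\theta$ of mixing weights from an unknown prior, and then draws $N\ge2$ iid words from $\beta\theta$. We write $a=\E\theta$ and $R=\E\theta\theta^\top$. The task is to recover $\beta$ up to the order of its columns. Throughout, $\|\cdot\|$ is the Euclidean norm and $\ell=\log(4W)$.

Ding, Rohban, Ishwar and Saligrama \cite{DRIS} studied this task for \emph{separable} $\beta$, in which every topic has a novel word that no other topic uses. Novel words are extreme points of a convex body, and they proposed two ways of exposing them: data dependent projections and random projections. Separability serves two purposes there. It makes the topics identifiable, and it makes them easy to find. For the first purpose much less is needed.

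\begin{defn}[Scattering]\label{def}
Let $\cS_q=\{z\in\R^K:\one^\top z\ge q\|z\|\}$, where $q>1$. A topic matrix $\beta$ is $q$-scattered if
\[
\{y\in\R^K:\beta y\ge0\}\ \subseteq\ \R^K_+ +\cS_q .
\]
\end{defn}

This is the dual form of the expanded sufficiently scattered condition, or $p$-SSC, with $p^2+q^2=K$ \cite{BGS}. It becomes stronger as $q$ grows. For $K>2$, separability is the case $q=\sqrt{K-1}$, and the usual sufficiently scattered condition says that $\beta$ is $q$-scattered for some $q>1$. The latter already identifies $\beta$ when $R$ is nonsingular \cite{HFS}. We ask how much scattering is needed for the second purpose.

We show that $q\ge150(K\ell)^{1/4}$ is enough for recovery in polynomial time from polynomially many documents. This range contains matrices in which every word is shared equally by about $\sqrt{K/\log K}$ topics. If all but $t$ of the topics are supplied, the requirement becomes $q\ge150(t\ell)^{1/4}$. We then prove that no polynomial-time algorithm works for $q\ge(t\ell)^{1/4-\epsilon}$, unless the randomized Exponential Time Hypothesis fails.

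\section{Related Work}

Separability goes back to \cite{DS}. It underlies the polynomial-time topic estimators of \cite{AGM,Arora13,DRIS,DIS}. Other efficient methods replace it by a Dirichlet prior \cite{AFHKL}, by dominant topics and catchwords \cite{BBK}, or by conditions on how the data fill faces of a simplex \cite{GZ}. Linear programs over a subspace recover sparse bases under a random model \cite{SWW}, or under expansion and further conditions on the coefficients \cite{AHJK}. Sparsity of order $\sqrt K$ also marks the limit of the analysis in \cite{SWW}.

A second line of work concerns identifiability under scattering \cite{HSS,Lin15,HFS}. Lin et al.\ \cite{Lin15} measure scattering by a uniform purity level, which corresponds to $(K-q^2)^{-1/2}$. Barbarino, Gillis and Saha \cite{BGS} prove that the minimum-volume factorization is stable under noise when $q>1$. These are statements about the global optimum of a nonconvex problem. The convex reformulation in \cite{Lin18} begins by enumerating facets, which may take exponential time. The closest work is that of Huang, Fu and Sidiropoulos \cite{HFS}. We use their normalization of $\beta$, their polytope and their volume criterion. They optimize the criterion by alternating linear programs, without a guarantee of reaching the optimum. We know of no published polynomial-time guarantee under Definition~\ref{def} alone, away from the nearly separable case.

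Several of our tools are classical. The convex relaxation is of the lift-and-project type \cite{LS}. Rounding by random signs is in the spirit of \cite{NRT}, and the use of both conditioning and random sampling to round a relaxation appears in \cite{BKS}. Determinant maximization comes from optimal design \cite{KW}, and it has been used to precondition separable factorizations \cite{GV}. Our lower bound checks a sum through short hashes, an idea from \cite{KLM}.

\noindent{\bf Major Differences:} Ding et al.\ project the words and look for novel ones. We project the set of all distributions in the span of the topics and look for the topics themselves. They offer data dependent and random projections as alternatives, whereas our proof needs both, since each applies when the other is unavailable. Finally, we have no test that tells a topic from a spurious extreme point. The algorithm therefore makes mistakes and removes them in later rounds.

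\noindent{\bf Organization:} Section~\ref{sec:geo} describes the geometry and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:an} states the recovery guarantees and the lower bound. The longer proofs are in the Supplementary Materials.

\section{Topic Geometry}\label{sec:geo}

Let $\cU$ be the column space of $\beta$. When $R$ is nonsingular, $\cU$ is also the column space of the word co-occurrence matrix $\beta R\beta^\top$, so it can be estimated. Define the polytope
\[
Q=\{p\in\cU: p\ge0,\ \one^\top p=1\}.
\]
It contains the topics, and it may have exponentially many other vertices.

Suppose that $\beta$ is $q$-scattered. By the triangle inequality,
\begin{equation}\label{eq:cone}
\beta y\ge0\quad\Longrightarrow\quad\|y\|\le\one^\top y=\one^\top\beta y .
\end{equation}
In particular $\beta$ has rank $K$. Moreover, if $\beta y\in Q$ then
\begin{equation}\label{eq:hull}
y=\sum_{k=1}^K\lambda_ke_k+\lambda_0z,\qquad \lambda\ge0,\quad\sum_{k=0}^K\lambda_k=1,\quad\|z\|\le1/q .
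\end{equation}
Thus, in the unknown coordinates $y$, the polytope lies in the convex hull of a small ball and $K$ long spikes. For a linear functional $u$ on $\cU$, write $u_k=u(\beta^k)$ and $\|u\|^2=\sum_ku_k^2$.

\begin{proposition}\label{p:expose}
Let $\beta$ be $q$-scattered. If $\max_Qu=1$ and $\|u\|<q$, then every vertex of $Q$ that maximizes $u$ is a topic.
\end{proposition}
\begin{proof}
By \eqref{eq:hull}, $u(\beta y)\le(1-\lambda_0)+\lambda_0\|u\|/q$. A maximizer therefore has $\lambda_0=0$, so it is a convex combination of topics. The topics lie in $Q$, so a maximizing vertex is one of them.
\end{proof}

\begin{proposition}[\cite{HFS}]\label{p:vol}
Let $\beta$ be $q$-scattered. Among all sets of $K$ points of $Q$, the set of topics is the unique one with the largest Gram determinant.
\end{proposition}
\begin{proof}
The columns of $\beta Y$ have Gram determinant $\det(\beta^\top\beta)\det(Y)^2$. By \eqref{eq:hull}, each column of $Y$ has norm at most one, with equality only at some $e_k$. Apply Hadamard's inequality.
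\end{proof}

There are two obstacles to using Proposition~\ref{p:expose}. The norm $\|u\|$ is defined through the unknown topics. And even in the right coordinates, a uniformly random direction has $\max_ku_k$ of order $\|u\|\sqrt{(\log K)/K}$, which is too small when $q$ is near $K^{1/4}$. The next proposition shows that this range of $q$ includes matrices that are far from separable. It is proved in Section~\ref{s:example}.

\begin{proposition}\label{p:example}
There are constants $c,C>0$ such that, for large $K$ and $C\log K\le s\le cK$, some $\frac1{40}\sqrt{K/s}$-scattered topic matrix has $W=K^4$ words, each shared equally by between $s/2$ and $2s$ topics.
\end{proposition}

\section{Proposed Algorithm}\label{sec:alg}

The input is a basis of $\cU$ and a set $\cG$ of $K-t$ topics, where $1\le t\le K$. The basic case is $\cG=\emptyset$ and $t=K$. Put
\[
q_0=150\,(t\ell)^{1/4}.
\]
The algorithm has three parts.

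\noindent{\bf (1) Direction Sampling:} Draw a functional that reaches $1$ on $Q$ but is likely to be small at any fixed point of $Q$ (Section~\ref{s:dir}).

\noindent{\bf (2) Topic Detection:} Maximize such functionals to build a list of candidates, using the previous list to discard poor functionals (Section~\ref{s:det}).

\noindent{\bf (3) Topic Selection:} Repeat, and keep the list of largest volume (Section~\ref{s:sel}).

\subsection{Direction Sampling}\label{s:dir}

Let $\cN\subset Q$ be linearly independent, with $r=K-|\cN|\ge1$. Let $\Pi$ be an $r\times W$ matrix that maps $\cU$ onto $\R^r$ and maps $\cN$ to zero. Consider the compact convex set
\[
\mathcal P=\{P\in\R^{W\times W}: P\succeq0,\ P\ge0\text{ entrywise},\ \operatorname{range}P\subseteq\cU,\ \one^\top P\one=1\}.
\]
Its elements are artificial co-occurrence matrices. It contains $pp^\top$ for every $p\in Q$. Since $Q$ spans $\cU$, the maximum of $\log\det(\Pi P\Pi^\top)$ over $\mathcal P$ is finite. Compute $P\in\mathcal P$ whose value is within $1$ of the maximum, and change coordinates in $\R^r$ so that $\Pi P\Pi^\top=I$.

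For each word $w$ with $\pi_w=(P\one)_w>0$, the conditional distribution $Pe_w/\pi_w$ lies in $Q$. Let $x_w=\Pi Pe_w/\pi_w$, and set $\tau=(r/4\ell)^{1/4}$. Build an orthonormal sequence $d_1,\dots,d_j$ greedily: as long as some $x_w$ has a component of length at least $\tau$ orthogonal to the vectors chosen so far, normalize that component and append it. There are two cases.

\smallskip
\noindent{\bf A. Data Dependent Projections.} If $j\ge r/2$, choose $d$ uniformly from $d_1,\dots,d_j$.

\smallskip
\noindent{\bf B. Random Projections.} If $j<r/2$, complete the sequence to an orthonormal basis $d_1,\dots,d_r$. Put $d=(r-j)^{-1/2}\sum_{i>j}\pm d_i$ with independent uniform signs. Redraw until $\max_w|d^\top x_w|\le1/\tau$.

\smallskip
In either case compute $h(d)=\max_{p\in Q}|d^\top\Pi p|$ by linear programming. Return $u(p)=\pm d^\top\Pi p/h(d)$, with a sign for which $\max_Qu=1$.

\begin{proposition}\label{p:dir}
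For any topic matrix of rank $K$, the functional $u$ vanishes on $\cN$, satisfies $\max_Qu=\max_Q|u|=1$, and has
\[
\E\,u(p)^2\le56\sqrt{\ell/r}\qquad\text{for every }p\in Q.
\]
\end{proposition}
\begin{proof}
For $p\in Q$, the matrix $(rP+pp^\top)/(r+1)$ is in $\mathcal P$. Near-optimality of $P$ gives
\[
\Big(\frac r{r+1}\Big)^r\Big(1+\frac{\|\Pi p\|^2}r\Big)\le e,\qquad\text{so}\qquad\|\Pi p\|^2\le(e^2-1)r\le7r .
\]
For a unit vector $d$, let $h_0(d)=\max_w|d^\top x_w|$. This is positive because $P\Pi^\top d\ne0$. We claim that
\begin{equation}\label{eq:key}
h(d)\ \ge\ \max\{h_0(d),\,1/h_0(d)\}.
\end{equation}
The first bound holds because $x_w\in\Pi Q$. For the second, put $p_\pm=P(\one\pm\Pi^\top d/h_0(d))\in\cU$. The $w$-th entry of $p_\pm$ is $\pi_w(1\pm d^\top x_w/h_0(d))\ge0$, or zero if $\pi_w=0$. The masses of $p_+$ and $p_-$ add up to $2$. Hence $2h(d)\ge d^\top\Pi(p_+-p_-)=2/h_0(d)$, which proves \eqref{eq:key}.

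In Case A we have $h_0(d)\ge\tau$ and $\E\,dd^\top\preceq(2/r)I$. In Case B, every $x_w$ has a component shorter than $\tau$ in the span of $d_{j+1},\dots,d_r$. By Hoeffding's inequality, a single draw satisfies
\[
\Pr(|d^\top x_w|>1/\tau)\le2\exp\big(-r/(4\tau^4)\big)=1/(2W).
\]
So a draw is kept with probability at least $1/2$. The kept draw has $h_0(d)\le1/\tau$ and $\E\,dd^\top\preceq(4/r)I$. In both cases \eqref{eq:key} gives $h(d)\ge\tau$, and therefore $\E\,u(p)^2\le(4/r)\cdot7r/\tau^2=56\sqrt{\ell/r}$.
\end{proof}

If $\cN$ consists of topics, only $r$ of the $u_k$ can be nonzero. Then $\E\|u\|^2\le56\sqrt{r\ell}$, and Proposition~\ref{p:expose} yields a new topic with constant probability once $q$ is a large multiple of $(r\ell)^{1/4}$. This is where the fourth root comes from.

\subsection{Topic Detection}\label{s:det}

A constant probability of error per step leaves a constant fraction of wrong points in the list. Such a list $\cV$ is still useful. The computable sum $\sum_{v\in\cV}u(v)^2$ bounds the part of $\|u\|^2$ that comes from the topics in $\cV$, and wrong points only make this bound more conservative. If we discard functionals for which the sum is large, errors can come only from the topics that $\cV$ misses. Algorithm~\ref{alg} uses this to halve the number of missing topics in each round.

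\begin{algorithm}[h]
\caption{Topic Detection (one run)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\cU$, $\cG$. {\bf Output:} a list of $K$ points of $Q$.
\STATE $\cV\leftarrow\cG$, $b\leftarrow t$
\WHILE{$b\ge1$}
\STATE $\cN\leftarrow\cG$
\WHILE{$K-|\cN|>b/4$}
\STATE Draw $u$ as in Section~\ref{s:dir} until $\sum_{v\in\cV}u(v)^2\le q_0^2/32$. Abort after $3t+2$ rejections.
\STATE Add to $\cN$ a vertex of $Q$ that maximizes $u$.\label{line:max}
\ENDWHILE
\STATE $\cV\leftarrow\cN$, $b\leftarrow b/2$
\ENDWHILE
\STATE Return $\cV$
\end{algorithmic}
\end{algorithm}

We state the guarantee in a form that also covers sampling noise. Fix $\epsilon'\in[0,1/(8K)]$. Say that $\beta y\in Q$ \emph{represents} topic $k$ if $\|y-e_k\|_1\le\epsilon'$.

\begin{proposition}\label{p:rounds}
Suppose that line~\ref{line:max} is replaced by any rule that always returns $v\in Q$ with $u(v)\ge1/2$, and that returns a representative of some topic whenever $\|u\|\le q_0/2$. Then, with probability at least $1/(4t)$, the output represents all $K$ topics.
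\end{proposition}

The proof is in Section~\ref{s:rounds}.

\subsection{Topic Selection}\label{s:sel}

For a failure probability $\delta$, make $\lceil8t\log(2/\delta)\rceil$ independent runs. Return the output with the largest Gram determinant.

A run has $O(t\log 2t)$ steps. Each step solves $O(t)$ linear programs and one concave maximization over $\mathcal P$, the latter only to additive accuracy $1$. After unused words are deleted, a point in the relative interior of $\mathcal P$ is obtained by perturbing $pp^\top$ for a positive $p\in Q$. So these problems are solvable in polynomial time \cite{GLS}. Square roots occur only in the normalizations of Section~\ref{s:dir}, and the slack in $e^2-1<7$ absorbs their rounding. Every new point is a vertex of $Q$, so bit lengths do not grow from step to step.

\section{Statistical and Computational Complexity Analysis}\label{sec:an}

\subsection{Exact Recovery}

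\begin{theorem}\label{t:exact}
Let $\beta$ be $q$-scattered with $q\ge150(t\log 4W)^{1/4}$. Given a rational basis of $\cU$ and any $K-t$ of the topics, the algorithm returns all $K$ topics with probability at least $1-\delta$. Its expected running time is polynomial in the input length and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:expose}, line~\ref{line:max} satisfies the hypothesis of Proposition~\ref{p:rounds} with $\epsilon'=0$. Hence some run returns the topics with probability at least $1-\delta$. By Proposition~\ref{p:vol}, the topics are then selected.
\end{proof}

For $t=K$, the required purity level is $1+O(\sqrt{\ell/K})$ times the level $(K-1)^{-1/2}$ at which the identifiability results begin.

\subsection{Topic Estimation Consistency}

As in \cite{DRIS}, let $\lambda_\wedge$ be the least eigenvalue of $R$, and let $\eta=\min_w(\beta a)_w$ be the least word probability. We assume that both are positive. Nothing else is assumed about the prior.

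\begin{theorem}\label{t:stat}
Let $\beta$ be $q$-scattered with $q\ge150(K\log4W)^{1/4}$, and let $N\ge2$. There is a polynomial-time estimator $\widehat\beta$, given the corpus, $K$ and $\delta$, with the following property. If
\[
M\ge\operatorname{poly}\big(W,\ 1/\eta,\ 1/\lambda_\wedge,\ 1/\epsilon,\ \log(1/\delta)\big)
\]
for a universal polynomial, then with probability at least $1-\delta$ its columns can be ordered so that $\|\widehat\beta^k-\beta^k\|_1\le\epsilon$ for every $k$.
\end{theorem}

\noindent{\it Proof Sketch.} A small shift of the estimated co-occurrence subspace is the exact column space of a topic matrix close to $\beta$. That matrix satisfies \eqref{eq:hull} approximately. A random perturbation of the objective prevents near ties, and Proposition~\ref{p:rounds} applies. The full proof is in Section~\ref{s:stat}.

\subsection{Optimality of the Exponent}

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $c>0$, no randomized algorithm decides 3SAT on formulas with $n$ clauses in time $O(2^{cn})$. By the sparsification lemma \cite{IPZ}, this is equivalent to the version that counts variables.

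\begin{theorem}\label{t:hard}
Assume rETH and fix $0<\epsilon<1/4$. No randomized polynomial-time algorithm, given a rational basis of $\cU$ and $K-t$ of the topics, returns all the topics with probability at least $2/3$ whenever $\beta$ is $q$-scattered with $q\ge(t\log4W)^{1/4-\epsilon}$.
\end{theorem}

\noindent{\it Proof Sketch.} We hash a problem with a unique solution in $J$ ways and write a linear relaxation. Every feasible point is a multiple of the solution plus a part that is spread out under almost every hash. Compressing each hash to about $J$ coordinates gives a body in dimension $t\approx J^2$, with one spike and a core of radius about $J^{-1/2}\approx t^{-1/4}$. A Hadamard matrix turns this spike into $t$ orthogonal ones. Finally, the auxiliary variables of the relaxation are turned into the supplied topics. The full proof is in Section~\ref{s:hard}.

\section{Conclusion and Discussion}

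Table~\ref{tab} places the results on the scattering scale. Efficient topic discovery does not require novel words, and in terms of the number of unknown topics it becomes possible at the fourth root.

\begin{table}[h]
\centering
\caption{Recovery of $q$-scattered topic matrices. Here $\ell=\log4W$.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Source & Scattering & Conclusion\\
\hline
\cite{AGM,Arora13,DIS} & $q=\sqrt{K-1}$ & polynomial time and sample size\\
Theorem~\ref{t:stat} & $q\ge150(K\ell)^{1/4}$ & polynomial time and sample size\\
Theorem~\ref{t:exact} & $q\ge150(t\ell)^{1/4}$ & polynomial time, $t$ unknown topics\\
Theorem~\ref{t:hard} & $q\ge(t\ell)^{1/4-\epsilon}$ & hard under rETH, $t$ unknown topics\\
\cite{HFS} & $q>1$ & identifiable\\
\hline
\end{tabular}
\end{table}

The results have two limitations. First, the instances in Theorem~\ref{t:hard} have $K$ much larger than $t$. They show that the exponent in Theorem~\ref{t:exact} is optimal, but they leave open whether it is optimal in the special case $t=K$. Second, the constant $150$ is large and every step solves a semidefinite problem, so the guarantees are of asymptotic interest and we make no claim of practical speed.

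\appendix
\bigskip
\noindent{\Large\bf Supplementary Materials}

\section{Proofs}

Symbols introduced in a subsection are local to it.

\subsection{Proof of Proposition~\ref{p:example}}\label{s:example}

Let $\phi=s/K\le1/2$ and $q=1/(40\sqrt\phi)$. Let $h\in\{0,1\}^K$ have iid entries of mean $\phi$. We first show that
\begin{equation}\label{eq:small}
y\notin\R^K_++\cS_q\quad\Longrightarrow\quad\Pr(h^\top y<0)\ge\phi/6400 .
\end{equation}
Let $T$ be the larger of zero and the $\lceil1/\phi\rceil$-th largest entry of $y$. Put $z=\min(y,T)$ entrywise, $\sigma=\sqrt\phi\,\|z\|$ and $X=h^\top z$. Since $z\le y$, we have $z\notin\cS_q$. Hence $\sigma>0$ and $\E X<\sigma/40$. Also $T\le\sigma$ and $\sigma^2/2\le\operatorname{Var}X\le\sigma^2$.

Suppose that some $z_l<-3\sigma$. Given $h_l=1$, the mean of $X$ is at most $-\sigma$. Cantelli's inequality then gives $\Pr(X<0)\ge\phi/2$.

Otherwise $\|z\|_\infty\le3\sigma$, so $\E(X-\E X)^4\le12\sigma^4$. H\"older's inequality gives $\E|X-\E X|\ge\sigma/10$, so the negative part of $X-\E X$ has mean at least $\sigma/20$. By Cauchy--Schwarz it exceeds $\sigma/40$ with probability at least $1/1600$. Thus $\Pr(X<0)\ge1/1600$.

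At most $1/\phi$ entries of $y$ exceed $T$, and $h$ vanishes on all of them with probability at least $1/4$. Conditioning on this event can only decrease $X$, and on it $h^\top y=X$. This proves \eqref{eq:small}.

Draw $K^3$ copies of $h$. Halfspaces through the origin have VC dimension $K$. By the $\epsilon$-net theorem \cite{HW}, $O((K/\phi)\log(K/\phi))$ draws suffice, with probability at least $0.9$, to meet every such halfspace of measure at least $\phi/6400$. By Chernoff's bound, with high probability all the draws have between $s/2$ and $2s$ ones. Take all $K$ cyclic shifts of all the draws as rows. The column sums are then equal, and dividing by their common value gives $\beta$.\qed

\subsection{Proof of Proposition~\ref{p:rounds}}\label{s:rounds}

Since $|u_k|\le1$ for all $k$, a representative $v$ of topic $k$ satisfies $|u(v)-u_k|\le\epsilon'$. A new point of $\cN$ has $u(v)\ge1/2$, while $u$ vanishes on the earlier points. Hence $\cN$ stays linearly independent, and no topic is represented twice in it. Call a point \emph{wrong} if it represents no topic. We ignore the limit on rejections until the end.

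Consider a round that starts with at most $b$ topics unrepresented in $\cV$, and call those topics \emph{missing}. The first round has this property. Consider a step of the round at which $\cN$ has at most $b/4$ wrong points, and let $r=K-|\cN|$, so that $b/4<r\le t$. All probabilities for this step are conditional on the past.

\emph{A draw is usually accepted.} At most $r+b/4\le2r$ topics are unrepresented in $\cN$. Since $|\cV|\le K$, at most $b\le4r$ points of $\cV$ are wrong. So all but $6r$ points of $\cV$ represent topics that are also represented in $\cN$, and at those points $|u|\le2\epsilon'$. By Proposition~\ref{p:dir},
\[
\E\sum_{v\in\cV}u(v)^2\le6r\cdot56\sqrt{\ell/r}+4K\epsilon'^2\le337\sqrt{t\ell}\le q_0^2/64 .
\]
By Markov's inequality, each draw is accepted with probability at least $1/2$.

\emph{An accepted draw rarely gives a wrong point.} For an accepted $u$, the topics that are not missing contribute at most $2q_0^2/32+2K\epsilon'^2\le q_0^2/8$ to $\|u\|^2$. A wrong point requires $\|u\|^2>q_0^2/4$, so the missing topics must contribute more than $q_0^2/8$. Given acceptance, their expected contribution is at most $2\cdot56\,b\sqrt{\ell/r}$. The step therefore adds a wrong point with probability at most $896\,b\sqrt{\ell/r}/q_0^2$.

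Count wrong points until the round ends or their number exceeds $b/4$. Each value of $r$ occurs at most once, so the expected count is at most
\[
\sum_{r=1}^t\frac{896\,b\sqrt{\ell/r}}{q_0^2}\le\frac{1792\,b\sqrt{t\ell}}{q_0^2}\le\frac b8 .
\]
With probability at least $1/2$, the round thus ends with at most $b/4$ wrong points. At its end $K-|\cN|\le b/4$, so at most $b/2$ topics are unrepresented, as the next round requires.

There are $\lfloor\log_2t\rfloor+1$ rounds. All of them succeed with probability at least $1/(2t)$, and then fewer than one topic is unrepresented. There are at most $t^2$ steps. The probability that some step of the kind considered above has $3t+2$ rejections is at most $t^22^{-3t-2}\le1/(4t)$. Subtracting this proves the proposition.\qed

\subsection{Proof of Theorem~\ref{t:stat}}\label{s:stat}

Here $t=K$. Put $\zeta=M^{-1/4}$. Each smallness condition below asks that $\zeta$ be at most a fixed inverse polynomial in the parameters of the theorem.

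\emph{Conditioning.} For any $y$, the vector $y+(\|\beta y\|_\infty/\eta)a$ satisfies the hypothesis of \eqref{eq:cone}. Since $\|a\|\le\one^\top a=1$ and $W\le1/\eta$,
\begin{equation}\label{eq:cond}
\|y\|\le\one^\top\beta y+2\|\beta y\|_\infty/\eta\le3\|\beta y\|_\infty/\eta .
\end{equation}
So the $K$-th eigenvalue of $C=\beta R\beta^\top$ is at least $\lambda_\wedge\eta^2/9$.

\emph{The subspace.} Let $\widehat C$ be the symmetrized empirical joint distribution of the first two words of a document. It has mean $C$, and $\E\|\widehat C-C\|_F^2\le1/M$. By McDiarmid's inequality,
\[
\|\widehat C-C\|_F\le\big(1+\sqrt{\log(2/\delta)}\big)/\sqrt M
\]
with probability at least $1-\delta/2$. Assume this event. Let $O$ be the orthogonal projector onto the top $K$ eigenvectors of $\widehat C$. By the Davis--Kahan theorem, its distance in operator norm from the projector onto $\cU$ is at most a constant times $\|\widehat C-C\|_F/(\lambda_\wedge\eta^2)$. For small $\zeta$ this is at most $\zeta$.

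We run the algorithm on $\cU'=(I+2\zeta\one\one^\top)\operatorname{range}(O)$. The vector $O\beta^k$ has entries at least $-\zeta$ and mass at least $1/2$. Hence $(I+2\zeta\one\one^\top)O\beta^k\ge0$. Normalizing these vectors gives a topic matrix $\beta'$ with columns in $\cU'$ and $\|\beta'^k-\beta^k\|_1\le20W\zeta$. So $\|(\beta'-\beta)y\|_\infty\le\zeta'\|y\|$, where $\zeta'=20W^2\zeta$. For small $\zeta$, \eqref{eq:cond} shows that $\beta'$ has rank $K$, so that it spans $\cU'$, and that $\|\beta'^k-\beta'^l\|_\infty\ge\eta/3$ for $k\ne l$.

Let $Q'$ be the polytope of $\beta'$, and let $\beta'y\in Q'$. With $s=\zeta'\|y\|/\eta$ we have $\beta(y+sa)\ge0$. By \eqref{eq:cone}, $\|y\|\le1+2s$, so $\|y\|\le2$ when $\zeta'\le\eta/4$. The point $y'=(y+sa)/(1+s)$ has the form \eqref{eq:hull} with $\|z\|\le1/q_0$, and
\[
\|y-y'\|=s\|y'-a\|\le\Delta:=4\zeta'/\eta .
\]
From now on, topics and coordinates refer to $\beta'$.

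\emph{The maximization step.} In line~\ref{line:max}, maximize $\tilde u(p)=u(p)+\xi^\top p$ instead of $u$, where $\xi$ is uniform in $[-\epsilon_0,\epsilon_0]^W$ and $\epsilon_0=1/(16\sqrt K)$. The maximizer $v=\beta'y$ has $u(v)\ge7/8$ and $\tilde u(v)\ge15/16$.

Put $\gamma=\eta\epsilon_0/(24K^5)$. For $k\ne l$, condition on all entries of $\xi$ except one at which $\beta'^k$ and $\beta'^l$ differ by at least $\eta/3$. This gives $\Pr(|\tilde u_k-\tilde u_l|<\gamma)\le3\gamma/(\eta\epsilon_0)$. So a run meets such a near tie with probability at most $1/(8K)$.

Suppose that $\|u\|\le q_0/2$, and take $\zeta$ so small that $q_0\Delta\le1/8$. Then $\|\tilde u\|\le9q_0/16$. Thus $\tilde u(\beta'z)\le9/16$, while
\[
\tilde u(\beta'y')\ge\tilde u(v)-q_0\Delta\ge13/16 .
\]
The largest $\tilde u_k$ therefore lies between $13/16$ and $\tilde u(v)$. If there is no near tie, every other point in the decomposition of $y'$ has value at most $\tilde u_k-\gamma$. Hence $\gamma(1-\lambda_k)\le q_0\Delta$, and
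\[
\|y-e_k\|_1\le\epsilon':=3\sqrt K\,q_0\Delta/\gamma .
\]
Take $\zeta$ so small that $\epsilon'\le1/(8K)$. Consider the ideal rule that agrees with ours, except that it returns the topic with the largest $\tilde u_k$ when $\|u\|\le q_0/2$ and there is a near tie. It satisfies the hypothesis of Proposition~\ref{p:rounds}. So an actual run succeeds with probability at least $1/(4K)-1/(8K)=1/(8K)$, and some run succeeds with probability at least $1-\delta/2$.

\emph{Selection.} The coordinate matrix $Y$ of a successful run has $|\det Y|\ge(1-\epsilon')^K$, since after reordering its eigenvalues are within $\epsilon'$ of $1$. The same bound then holds for the selected run. In \eqref{eq:hull}, with $\lambda_*=\max_{k\ge1}\lambda_k$ and $q_0\ge2$,
\[
\|y'\|\le\sqrt{\lambda_*(1-\lambda_0)}+\lambda_0/2\le(1+\lambda_*)/2 .
\]
In particular every selected column has norm at most $1+\Delta\le1+\epsilon'$. By Hadamard's inequality, each also has norm at least $1-2K\epsilon'$. It follows that $\lambda_*\ge1-6K\epsilon'$, so each column is within $13K\epsilon'$ of some $e_k$. For small $K\epsilon'$, two columns near the same $e_k$ would contradict the lower bound on the determinant. After reordering, $\|\widehat\beta^k-\beta^k\|_1\le13K^{3/2}\epsilon'+20W\zeta$, which is at most $\epsilon$ for small $\zeta$.\qed

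\subsection{Proof of Theorem~\ref{t:hard}}\label{s:hard}

Fix an integer $m\ge2$, and consider a satisfiable 3SAT formula with $n$ clauses, where $n$ is large. Constants in $O(\cdot)$ may depend on $m$ and $\epsilon$ unless they are called absolute.

\paragraph{Step 1: a vector sum problem.}
Add a random number of random affine equations over $\F_2$. With probability $\Omega(1/n)$ exactly one solution remains \cite{VV}, and we assume that this happens. Split the clauses into $m$ nearly equal groups, and list the satisfying assignments to the variables of each group. Both the added equations and the agreement of groups on shared variables are affine conditions over $\F_2$. Map each listed assignment to its contribution to these conditions, with the constant terms included in the first group.

This gives lists $\cL_1,\dots,\cL_m$ of binary vectors, of total size $n_0\le m2^{3\lceil n/m\rceil}$. Exactly one tuple $(\xi_1^*,\dots,\xi_m^*)\in\prod_i\cL_i$ has sum zero, and it reveals a satisfying assignment. Call every other vector in the lists \emph{false}.

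\paragraph{Step 2: hashing.}
Let $A=\lceil1/\epsilon\rceil$, and let $J$ be a power of two in $[n^A,2n^A)$. Let $D=\lceil\log_2n_0\rceil+3=O(n)$, and let $s$ be the least integer with $2^s\ge2J(m+2J)^m$. Choose independent uniform linear maps $f_1,\dots,f_J$ from the space of the binary vectors to $\F_2^s$. With probability at least $3/4$ they have two properties.
\begin{itemize}
\item[(H1)] Two distinct vectors of one list collide under at most $2D$ of the maps.
\item[(H2)] For any sublists of total size $b\le m+2J$, at most $Db$ of the maps send to zero some nonzero sum $\xi_1+\dots+\xi_m$ with $\xi_i$ in the $i$-th sublist.
\end{itemize}
Indeed, the failure probabilities are at most $n_0^2(J2^{-s})^{2D}\le1/64$ and $\sum_bn_0^b(Jb^m2^{-s})^{Db}\le\sum_{b\ge1}8^{-b}$.

Let $\cT=\{\sigma\in(\F_2^s)^m:\sum_i\sigma_i=0\}$, a set of size $n^{O(1)}$. For $z\in[J]$ let $\sigma^z=(f_z(\xi_i^*))_i\in\cT$.

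\begin{lemma}\label{l:spread}
Let $\mu_i$ be nonnegative measures on the lists $\cL_i$, with total mass $\alpha$ on false vectors. For each $z$, let $\nu_z$ be a nonnegative measure on $\cT\setminus\{\sigma^z\}$ whose $i$-th marginal is at most the image of $\mu_i$ under $f_z$, for every $i$. Then $\sum_z\|\nu_z\|^2=O(n\log n)\,\alpha^2$.
\end{lemma}
\begin{proof}
Every $\sigma\ne\sigma^z$ has a coordinate that only false vectors can produce. Hence $\|\nu_z\|_1\le\alpha$, and we may assume $\alpha>0$.

For $o\ne f_z(\xi_i^*)$, call the class $\{\xi\in\cL_i:f_z(\xi)=o\}$ \emph{mixed} if no vector carries more than half of its mass. The squared mass of a mixed class is at most $2\sum\mu_i(\xi)\mu_i(\xi')$, where the sum is over ordered pairs of distinct members. The tuples $\sigma$ for which some coordinate has a mixed class contribute to $\|\nu_z\|^2$ at most the sum of these squared masses. By (H1), their contribution summed over $z$ is at most $4D\alpha^2$.

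Let $\vartheta_z$ be the largest mass that $\nu_z$ gives to any remaining tuple, or zero if there is none. The remaining tuples contribute at most $\alpha\sum_z\vartheta_z$. Suppose that $\vartheta_z\ge\vartheta>0$. Then the tuple in question equals $(f_z(\xi_i))_i$, where each $\xi_i$ is either $\xi_i^*$ or a false vector of mass more than $\vartheta/2$. At least one $\xi_i$ is false, so $\sum_i\xi_i\ne0$, and $f_z$ sends this sum to zero. At most $m+2\alpha/\vartheta$ vectors are eligible, and they do not depend on $z$. For $\vartheta\ge\alpha/J$, (H2) shows that at most $D(m+2\alpha/\vartheta)$ indices have $\vartheta_z\ge\vartheta$. Therefore
\[
\sum_z\vartheta_z\le\alpha+\int_{\alpha/J}^{\alpha}D\Big(m+\frac{2\alpha}{\vartheta}\Big)d\vartheta\le(1+Dm+2D\log J)\,\alpha .\qedhere
\]
\end{proof}

\paragraph{Step 3: a linear system with $t$ hidden directions.}
Let $t_0=\Theta(J\log n)$ be a sufficiently large power of two, and draw a $t_0\times|\cT|$ matrix $\Phi$ of random signs. With high probability, $\|\Phi\nu\|\le2\sqrt{t_0}\|\nu\|$ for all $J$-sparse $\nu$; this holds once $t_0\ge CJ\log|\cT|$ for an absolute constant $C$ \cite{BDDW}. Changing the signs of columns preserves the property, so we may take the first row of $\Phi$ to be all ones. Splitting a general $\nu$ into blocks of $J$ entries in order of magnitude gives
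\begin{equation}\label{eq:rip}
\|\Phi\nu\|\le2\sqrt{t_0}\big(\|\nu\|+\|\nu\|_1/\sqrt J\big).
\end{equation}

Put $t=Jt_0$, and write $\Psi(\nu)=(\Phi\nu_1,\dots,\Phi\nu_J)\in\R^t$. Let $v\in\{\pm1\}^t$ be the value of $\Psi$ when each $\nu_z$ is the unit mass at $\sigma^z$. Let $H_1,\dots,H_t$ be the rows of a Hadamard matrix whose first column is all ones. The entrywise products $v_g=H_g\circ v$ are orthogonal, have length $\sqrt t$ and have first entry $1$. So if $y=\sum_gc_gv_g$, then $\|c\|=\|y\|/\sqrt t$ and $\one^\top c=y_1$.

For each $g\in[t]$ introduce nonnegative measures $\mu_i^g$ on $\cL_i$, $\nu_z^g$ on $\cT$, and $\nu_{zz'}^g$ on $\cT^2$, for all $i\in[m]$ and $z,z'\in[J]$. Collect their entries in a vector $x\in\R^{n_2}$, where $n_2\le2^{3n/m}n^{O(1)}$. Impose the following equations on $(x,y)$.
\begin{itemize}
\item[(E1)] The two marginals of $\nu_{zz'}^g$ are $\nu_z^g$ and $\nu_{z'}^g$.
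\item[(E2)] The image of $\nu_{zz'}^g$ under $(\sigma,\sigma')\mapsto(\sigma_i,\sigma_i')$ equals the image of $\mu_i^g$ under $(f_z,f_{z'})$.
\item[(E3)] $y=\sum_gH_g\circ\Psi(\nu^g)$.
\end{itemize}
Write them as scalar equations $E_e(x,y)=0$. All coefficients of $x$ lie in $\{0,\pm1\}$.

Let $x^g$ put unit masses on $\xi_i^*$, $\sigma^z$ and $(\sigma^z,\sigma^{z'})$ in copy $g$, and let it vanish in the other copies. Then $(x^g,v_g)$ solves the system, and $x^g$ is a $0/1$ vector with $n_1=m+J+J^2$ ones. Below, $O^*(\kappa)$ denotes a quantity of magnitude at most $n_2^{C}\kappa$ for an absolute constant $C$. The number of equations is $O^*(1)$.

\begin{lemma}\label{l:sound}
There is $\rho=O(\sqrt{n\log n/J})$ with the following property. Let $x\ge0$, let $|E_e(x,y)|\le\kappa$ for all $e$, and write $y=\sum_gc_gv_g$. Then there are $\lambda\in\R^t_+$ and $\omega\ge0$ such that
\[
\|c-\lambda\|\le\rho\omega+O^*(\kappa),\qquad\one^\top(c-\lambda)=\omega+O^*(\kappa),\qquad\Big\|x-\sum_gc_gx^g\Big\|_1=O^*(\omega+\kappa).
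\]
\end{lemma}
\begin{proof}
Fix a copy $g$ and drop it from the notation. Put $\gamma_z=\nu_z(\sigma^z)$, $\lambda=\min_z\gamma_z$ and $\omega=\max_z\|\nu_z\|_1-\lambda\ge0$. By (E1) and (E2), every measure in this copy has mass $\lambda+\omega+O^*(\kappa)$.

Let $\alpha$ be the total mass of false vectors. Let $\alpha_z\le\alpha$ be the mass of those that collide under $f_z$ with the true vector of their list. By (H1), $\sum_z\alpha_z\le2D\alpha$.

If $\sigma\ne\sigma^z$, then for some $i$ the pair $(\sigma_i,\sigma_i^{z'})$ can only come from a vector counted in $\alpha_{z'}$. So (E1) and (E2) give
\begin{equation}\label{eq:pair}
\gamma_z+O^*(\kappa)\ \ge\ \nu_{zz'}(\sigma^z,\sigma^{z'})\ \ge\ \gamma_{z'}-\alpha_{z'}-O^*(\kappa).
\end{equation}
Hence $0\le\gamma_{z'}-\lambda\le\alpha_{z'}+O^*(\kappa)$ for every $z'$. The same equations give, for every $z$,
\[
m\lambda\le m\gamma_z\le\sum_i\mu_i(\xi_i^*)+\alpha_z+O^*(\kappa)=m(\lambda+\omega)-\alpha+\alpha_z+O^*(\kappa).
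\]
Since $J\ge4D$, some $z$ has $\alpha_z\le\alpha/2$. Thus
\begin{equation}\label{eq:alpha}
\alpha\le2m\omega+O^*(\kappa).
\end{equation}

Let $\nu_z'$ be $\nu_z$ with mass $\lambda$ removed from $\sigma^z$. It is nonnegative, with $\|\nu_z'\|_1\le\omega$. Its mass at $\sigma^z$ is at most $\alpha_z+O^*(\kappa)$, and $\sum_z\alpha_z^2\le2D\alpha^2$. The rest of it satisfies the hypothesis of Lemma~\ref{l:spread} after an excess of total mass $O^*(\kappa)$ is removed. With \eqref{eq:alpha} we obtain
\[
\Big(\sum_z\|\nu_z'\|^2\Big)^{1/2}\le O(\sqrt{n\log n})\,\omega+O^*(\kappa).
\]
By \eqref{eq:rip},
\[
\frac{\|\Psi(\nu)-\lambda v\|}{\sqrt t}\le\frac2{\sqrt J}\Big[\Big(\sum_z\|\nu_z'\|^2\Big)^{1/2}+\omega\Big]\le\rho\omega+O^*(\kappa).
\]

Now restore the index $g$, and put $\lambda=(\lambda_g)_g$ and $\omega=\sum_g\omega_g$. Summing the last bound over $g$ and using (E3) gives the first claim. The first coordinate of (E3) gives the second. By \eqref{eq:pair} and \eqref{eq:alpha}, each measure in copy $g$ gives mass at least $\lambda_g-O^*(\omega_g+\kappa)$ to its true atom. Its total mass is $\lambda_g+\omega_g+O^*(\kappa)$. Hence $\|x-\sum_g\lambda_gx^g\|_1=O^*(\omega+\kappa)$. The first claim lets us replace $\lambda$ by $c$, which proves the third.
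\end{proof}

\paragraph{Step 4: the topic matrix.}
We may assume $1/J\le\rho<1/2$. Let $B=n_2^{C}$, with $C$ a sufficiently large absolute constant. Put
\[
\Gamma=\lceil B/\rho\rceil,\qquad L=4\Gamma^4,\qquad G=2\Gamma^3 .
\]
Work in the space of tuples $(y,x_1,\dots,x_L)$ with $y\in\R^t$ and $x_l\in\R^{n_2}$. Its dimension is $K=t+Ln_2$. Define the linear forms $\kappa_l=\one^\top x_l-n_1y_1$. The \emph{words} are the linear forms
\[
x_{l,j},\qquad\kappa_l\pm E_e(x_l,y),\qquad\kappa_{l'}+x_{l,j}-x_{l',j},
\]
for all $l,l',j,e$. The \emph{topics} are the following $K$ points, which form a basis of the space:
\begin{itemize}
\item the $t$ hidden points $(v_g,x^g,\dots,x^g)$;
\item the $Ln_2$ known points with one coordinate $x_{l,j}$ equal to $G$ and all other coordinates zero.
\end{itemize}
Every word is nonnegative at every topic. At a hidden topic, words of the second and third kinds vanish. At a known topic, the term $\kappa_l=G$ offsets any negative term, because the coefficients of $x$ have magnitude at most one.

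The form $y_1+\sum_l\kappa_l/G$ equals $1$ at every topic. Give the words of the first kind weight $1/(Ln_1)$, so that their weighted sum is $y_1+\sum_l\kappa_l/(Ln_1)$. The other words add up to a positive multiple of $\sum_l\kappa_l$. Since $G<Ln_1$, they can be given a common positive weight so that the weighted sum of all words is $y_1+\sum_l\kappa_l/G$. The weighted values of the words at the topics then form a topic matrix $\beta$. Its column space and its known columns can be written down without knowing the solution $\xi^*$.

We claim that $\beta$ is $1/(2\rho)$-scattered. Take a point at which all words are nonnegative, and write $y=\sum_gc_gv_g$. Its coordinates in the topic basis are $c$ and the blocks $(x_l-\sum_gc_gx^g)/G$.

Choose $l'$ with the least $\kappa_{l'}$, and write $\kappa=\kappa_{l'}$ and $x=x_{l'}$. The words of the first two kinds show that $\kappa\ge0$ and that Lemma~\ref{l:sound} applies to $(x,y)$. Let $\lambda$ and $\omega$ be as in that lemma. By the words of the third kind, all entries of $x_l-x$ are at least $-\kappa$, and their sum is $\kappa_l-\kappa\ge0$. Lowering positive entries gives a vector $d_l\le x_l-x$ with $\one^\top d_l=0$ and $\|d_l\|_1\le2n_2\kappa$. Define $Z\in\R^K$ by
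\[
Z=\Big(c-\lambda,\ \Big(\frac{x+d_l-\sum_gc_gx^g}{G}\Big)_{l=1}^L\Big).
\]
The coordinate vector of our point is at least $Z$ in every entry. Each of the $L$ blocks of $Z$ has sum $\kappa/G$ and norm at most $B(\omega+\kappa)/G$. Since $L/G=2\Gamma$ and $\sqrt L/G=1/\Gamma$,
\begin{align*}
\one^\top Z&\ge\omega-B\kappa+2\Gamma\kappa\ \ge\ \omega+B\kappa/\rho,\\
\|Z\|&\le\rho\omega+B\kappa+B(\omega+\kappa)/\Gamma\ \le\ 2\rho\,(\omega+B\kappa/\rho).
\end{align*}
Thus $Z\in\cS_{1/(2\rho)}$, which proves the claim.

\paragraph{Step 5: parameters.}
The instance has size at most $n_2^{C'}$ for an absolute constant $C'$. Hence $\log4W=O(n)$, and
\[
t\log4W=O(n^{2A+1}\log n),\qquad q=\frac1{2\rho}=\Omega\big(n^{(A-1)/2}/\sqrt{\log n}\big).
\]
Since $\epsilon(2A+1)>3/4$, we have $q\ge(t\log4W)^{1/4-\epsilon}$ for large $n$.

In a hidden topic, the probabilities of the words of the first kind display $x^g$, and hence $\xi^*$. Suppose that the algorithm in the theorem existed. It would find a satisfying assignment with probability $\Omega(1/n)$ in time $2^{C''n/m}n^{O(1)}$, where $C''$ does not depend on $m$. On an arbitrary formula, repeat the reduction $O(n)$ times with this time limit, and check each proposed assignment. This decides 3SAT with one-sided error. Taking $m$ large contradicts rETH.\qed

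\end{document}
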